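\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\algnewcommand\algorithmicinput{\textbf{INPUT:}}
\algnewcommand\INPUT{\item[\algorithmicinput]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sA}{\mathsf{A}}
\allowdisplaybreaks

\title{The price of unknown change points in sequential treatment assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

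\maketitle

\begin{abstract}
Treatment effects are monitored so that treatment decisions can be revised. We ask how much outcome is lost because the change points are unknown. Subjects are treated one at a time, are independent and have bounded outcomes. Their covariate distributions and baseline outcomes may vary arbitrarily over time, but do not respond to earlier treatments. Take any policy whose expected regret on $m$ subjects, in the absence of changes, is at most a known $R(m)\ge 1$, with $R(m)/\sqrt m$ nondecreasing and $R(m)/m$ nonincreasing. We turn it into a policy whose regret on $T$ subjects is $O\{\log^{7/2}(T)\sum_k R(T_k)\}$, where the $T_k$ are the unknown segment lengths. Up to the logarithm, this is the guarantee of an oracle that restarts at every change point. Consequently, and again up to logarithms, every class of conditional average treatment effects that contains two opposite nonzero constants and has stationary minimax regret $m^{\theta}$ has minimax regret $\sqrt{KT}+K^{1-\theta}T^{\theta}$ under $K\ge1$ change points. This rate is attained without knowing $K$. Examples include H\"older, bounded variation and sparse linear effects. We also show that the conversion of stationary rates into dynamic rates cannot be improved in general, beyond logarithms, and that it fails when covariates respond to treatments.
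\end{abstract}

\section{Introduction}\label{sec-introduction}

Consider a retailer that decides, customer by customer, whether to offer a discount. Demand rises and falls, and the mix of customers is different every day. Neither fluctuation is a reason to revise who gets the discount. Occasionally, however, the effect of the discount itself changes, and the rule in use starts to lose money. The retailer can find this out only by departing from its rule, which also costs money. It therefore needs to know how much to experiment, when to discard what it has learnt, and how much profit will be lost however well this is done.

In causal inference it is common to model the conditional average treatment effect (CATE) and to assume much less about the baseline outcome \citep[e.g.][]{nie2021,kennedy2024}. \citet{padilla2022} bring this view to change point analysis. Their mean functions may differ at every time point, while the CATE is Lipschitz in the covariates and changes abruptly in time. They bound the delay of a kernel detector under average run length control, and they name bounded variation and high-dimensional effects as further directions. Their motivation is to maintain profits. Their treatments, however, are assigned with a propensity score bounded away from zero and one, so a fixed share of subjects receives the worse treatment forever. The decision problem behind the detection problem is left open.

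We study that decision problem. The data are
\[
\{(X_t,Z_t,Y_t),\ t\in\mathbb N^*\}\subset\mathcal X\times\mathcal Z\times[0,1],\qquad Y_t=Y_t(Z_t),
\]
where $X_t$ holds the covariates of subject $t$, the treatment $Z_t$ is chosen by the statistician, and $Y_t(z)$ is the potential outcome under treatment $z$. Performance is measured by the regret, that is, the total expected outcome lost relative to using the best rule at every time. This is a nonstationary contextual bandit problem. Arbitrary baselines with a fixed linear effect are studied by \citet{greenewald2017} and \citet{krishnamurthy2018}.

When the number of changes is unknown, the optimal regret was obtained for multi-armed bandits by \citet{auer2019} and for finite classes of rules by \citet{chen2019}. The work closest to ours is \citet{wei2021}, who convert a stationary algorithm into one that adapts to changes. Their tests compare observed outcomes with optimistic estimates of the optimal mean outcome, and any movement in the mean outcome of any rule counts as a change. With drifting baselines or covariates, every time point is then a change point. \citet{gerogiannis2026} combine a stationary algorithm with a change detector, and \citet{jiang2026} obtain adaptive rates for pricing.

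Results that ignore irrelevant changes have been specific to a model. \citet{suk2022} and \citet{abbasi2023} count only changes of the best arm in multi-armed bandits, and \citet{suk2023} treat Lipschitz mean functions. For linear models with arbitrary covariates, \citet{hu2026} give bounds for a known amount of drift, while the tuning-free method of \citet{cheung2022} has a bound of order at least $T^{3/4}$.

This paper makes three contributions, for independent subjects with bounded outcomes. Firstly, we give a reduction that needs no stability of mean outcomes or covariates (Theorem~\ref{thm-main}). Its only input is a family of policies with a known expected regret bound that grows between $\sqrt m$ and $m$. It matches, up to logarithms, the guarantee of an oracle that knows the change points. We are not aware of an earlier reduction with this property.

Secondly, we bound the minimax regret under change points in terms of the stationary minimax regret, for an arbitrary model (Theorem~\ref{thm-minimax}). The bounds agree up to logarithms for every CATE class that has a polynomial stationary rate and contains two opposite nonzero constants. Section~\ref{sec-examples} gives explicit bounds for several classes, including one in which only changes of the best rule are counted.

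Thirdly, we identify the limits of such results. No essentially better bound can be deduced from the stationary rate alone (Theorem~\ref{thm-sharp}), and adaptation can be impossible when treatments affect later covariates (Proposition~\ref{prop-feedback}).

\subsection*{Notation}

We write $\mathbb N^*$ for the positive integers and $[T]=\{1,\dots,T\}$. An interval is a set of consecutive integers. The symbols $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

\section{Problem formulation}\label{sec-formulation}

The problem has three components: the data, a method that works when nothing relevant changes, and the change points. These are the subjects of Assumptions~\ref{ass-model}, \ref{ass-base} and \ref{ass-change}.

\begin{assumption}[Model]\label{ass-model}
The treatment set $\mathcal Z$ is finite.

\textbf{(a.)} (Subjects.) The vectors $(X_t,\{Y_t(z)\}_{z\in\mathcal Z})$, $t\in\mathbb N^*$, are independent, with $Y_t(z)\in[0,1]$. Their laws $P_t$ are fixed in advance and are otherwise arbitrary.

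\textbf{(b.)} (Decisions.) A rule is a measurable map $\pi:\mathcal X\to\mathcal Z$, and $\Pi$ is a given set of rules. A policy selects $\pi_t\in\Pi$ measurably from its past observations and an independent random seed. It sets $Z_t=\pi_t(X_t)$ and observes $(X_t,Z_t,Y_t)$.
\end{assumption}

Define
\[
v_t(\pi)=\E\{Y_t(\pi(X_t))\},\qquad r_t(\pi)=\sup_{\pi'\in\Pi}v_t(\pi')-v_t(\pi)\in[0,1],\qquad \Reg(T)=\sum_{t=1}^T\E\{r_t(\pi_t)\}.
\]
Unless stated otherwise, $\Pi$ consists of all rules. If moreover $\mathcal Z=\{0,1\}$ and $\tau_t(x)=\E\{Y_t(1)-Y_t(0)\mid X_t=x\}$ is the CATE, then
\begin{equation}\label{eq-cate-regret}
\Reg(T)=\sum_{t=1}^T\E\big[|\tau_t(X_t)|\,\one\big\{Z_t\ne\one\{\tau_t(X_t)>0\}\big\}\big].
\end{equation}

Temporal dependence can be introduced by conditioning. Suppose that $Y_t(z)=\mu_{t,z}(X_t)+\xi_t+\epsilon_t(z)\in[0,1]$, where $(X_t,\xi_t)$ is any process unaffected by the treatments and, given its path, the vectors $\epsilon_t(\cdot)$ are centred and independent. Assumption~\ref{ass-model} then holds conditionally on the path. Every bound on \eqref{eq-cate-regret} that allows arbitrary covariate laws therefore applies, with no mixing condition. Unlike \citet{padilla2022}, we do not allow dependence in $\epsilon_t(1)-\epsilon_t(0)$.

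\begin{assumption}[Base policies]\label{ass-base}
We are given a policy $\sA_m$ for $m$ subjects, for each $m\in\{1,2,4,\dots\}$. We are also given a \emph{rate function}, that is, a function $R:[1,\infty)\to[1,\infty)$ such that $R(m)/\sqrt m$ is nondecreasing and $R(m)/m$ is nonincreasing.
\end{assumption}

A rate function satisfies
\begin{equation}\label{eq-rate}
R(x)\ge\sqrt x,\qquad R(x+y)\le R(x)+R(y),\qquad R(x)\le(1+x/y)R(y).
\end{equation}

Call an interval $S$ \emph{calm} if the following holds for every $m\in\{1,2,4,\dots\}$ and every $U\subset S$ with $\max U-\min U<m$: the policy $\sA_m$, started afresh and applied in order to the subjects of $U$ only, has expected regret at most $R(m)$.

\begin{assumption}[Change points]\label{ass-change}
The set $[T]$ is partitioned into calm intervals $S_0,\dots,S_K$, of lengths $T_0,\dots,T_K$.
\end{assumption}

A change is thus counted only if it breaks the guarantee of the base policies. For instance, suppose that $\sA_m$ has regret at most $R(m)$ whenever the CATE is a fixed member of some class, whatever the baselines and covariate laws. Then every interval on which the CATE is a fixed member of that class is calm. We place no condition on the jump sizes or on the spacings $T_k$.

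\section{Online regret audit}\label{sec-algorithm}

When the baseline is arbitrary, outcomes observed at different times cannot be compared. Two policies can still be compared over the same stretch of time, by allocating subjects to them at random. If one does better, the difference is a lower bound on the regret of the other, up to sampling error. Our method makes such comparisons on a random sample of time intervals and uses them to estimate its own regret.

Time is divided into phases. A phase of \emph{level} $L$ that starts after time $t_0$ has the window $\{t_0+1,\dots,t_0+2^L\}$. For $0\le j\le L$, we cut the window into consecutive \emph{blocks of level $j$}, each of length $2^j$. Put $J=L+1$ and
\begin{equation}\label{eq-tuning}
q_j=2^{(j-L)/2},\qquad u_j=8\sqrt J\,R(2^j),\qquad \lambda_j=\begin{cases}1,&j<L,\\ J,&j=L,\end{cases}\qquad \Theta=16J^2R(2^L).
\end{equation}
Each subject receives a random label $G_t\in\{0,\dots,L\}$. For a block $B$ of level $i$ and for $j>i$, let
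\[
D_j(B)=\sum_{t\in B:\,G_t=i}Y_t-\sum_{t\in B:\,G_t=j}Y_t .
\]
The procedure is given in Algorithm~\ref{alg-main}, in which all random draws are independent. The block of level $L$ is always marked, since $q_L=1$. A phase of level zero cannot raise an alarm.

\begin{algorithm}[ht]
\begin{algorithmic}
\INPUT base policies $\{\sA_m\}$, rate function $R$
\State $L\leftarrow0$, $t\leftarrow0$
\Loop
  \State $t_0\leftarrow t$, $\Sigma\leftarrow0$; compute \eqref{eq-tuning}
  \State for each $j\le L$, mark each block of level $j$ with probability $q_j$
  \State attach a fresh copy of $\sA_{|B|}$ to each marked block $B$
  \Repeat
    \State $t\leftarrow t+1$; draw $G_t$ uniformly from $\{0,\dots,L\}$
    \If{the block of level $G_t$ containing $t$ is marked}
      \State let its copy treat subject $t$ and record the observation
    \Else
      \State use the rule that the copy of level $L$ would use next; update no copy
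    \EndIf
    \For{each marked block $B$ ending at $t$, with level $i$, and each $i<j\le L$}
      \If{the block of level $j$ containing $B$ is marked and $D_j(B)>2u_i$}
        \State $\Sigma\leftarrow\Sigma+\lambda_ju_i/q_i$
      \EndIf
    \EndFor
  \Until{$\Sigma\ge\Theta$ (an \emph{alarm}) or $t=t_0+2^L$}
  \State $L\leftarrow L-1$ after an alarm, and $L\leftarrow L+1$ otherwise
\EndLoop
\end{algorithmic}
\caption{Online regret audit}\label{alg-main}
\end{algorithm}

A single lost comparison is not evidence of a change. A good policy may do badly for a while because it is exploring, and we know nothing about when the base policies explore. Their \emph{total} regret in a calm interval is bounded, however. Since regret is nonnegative, the deficits found on disjoint blocks must fit within that total. The score $\Sigma$ estimates the sum of these deficits by inverse probability weighting, with each deficit capped at $u_i$. The cap ensures that a single comparison adds at most $\lambda_ju_L$.

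Algorithm~\ref{alg-main} uses neither $T$ nor $K$. It takes at most one step of a base policy per subject, and at most $J$ copies are running at any time.

\begin{remark}
Random restarts at many time scales are due to \citet{auer2019} and \citet{chen2019}, and our dyadic marking follows \citet{wei2021}. Testing a learner against its advertised regret bound is familiar from model selection \citep[e.g.][]{pacchiano2020}. What is new here is the score, which replaces tests against an estimated optimal value. Its analysis relies on the labels: each copy learns only from subjects with its own label, so its behaviour does not depend on whether it is being audited.
\end{remark}

\section{Optimal regret under unknown change points}\label{sec-theory}

\begin{theorem}\label{thm-main}
Under Assumptions~\ref{ass-model} and \ref{ass-base}, for every $T$ and every partition satisfying Assumption~\ref{ass-change}, Algorithm~\ref{alg-main} has
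\[
\Reg(T)\le C\log^{7/2}(eT)\sum_{k=0}^KR(T_k)\le2C\log^{7/2}(eT)\,(K+1)\,R\Big(\frac{T}{K+1}\Big).
\]
The expected number of alarms up to time $T$ is at most $C(K+1)\log(eT)$.
\end{theorem}

An oracle that restarts the base policies at the change points has a guarantee of order $\sum_kR(T_k)$. Theorem~\ref{thm-main} loses only a logarithmic factor relative to it, and this factor does not depend on the model.

To discuss optimality, call a nonempty set of laws a \emph{regime}, and a collection of regimes a \emph{model}. A sequence $P_1,\dots,P_T$ has at most $K$ change points if $[T]$ splits into at most $K+1$ intervals, on each of which the laws stay in one regime. Let $\cR_K(T)$ be the infimum over policies of the supremum of $\Reg(T)$ over such sequences. These policies may know $K$ and $T$. In particular, $\cR_0$ is the stationary minimax regret.

Our main example is the \emph{CATE model} of a class $\mathcal F$ of functions. Here $\mathcal Z=\{0,1\}$ and there is one regime for each $f\in\mathcal F$. It consists of all laws with CATE $f$ whose covariate law lies in a prescribed nonempty set. The baseline is unrestricted within a regime.

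\begin{theorem}\label{thm-minimax}
Let Assumption~\ref{ass-model} hold. For $0\le K<T$, write $N=\lfloor T/(K+1)\rfloor$.

\medskip\noindent\textbf{Case 1. (Any model)} We have $\cR_K(T)\ge(K+1)\cR_0(N)$. There is a policy, depending only on the model, such that for all $K<T$ and all sequences with at most $K$ change points,
\begin{equation}\label{eq-envelope}
\Reg(T)\le C\log^{7/2}(eT)\,\sqrt{(K+1)T}\,\max\Big\{1,\ \max_{m\le N}\frac{\cR_0(m)}{\sqrt m}\Big\}.
\end{equation}

\noindent\textbf{Case 2. (CATE models)} Suppose that $\mathcal F$ contains the constants $\kappa$ and $-\kappa$ for some $\kappa\in(0,1/2]$. Then $\cR_K(T)\ge\kappa\sqrt{KT}/16$. Suppose also that $\cR_0(m)$ equals $m^\theta$ up to constants and powers of $\log(em)$. Then, uniformly in $1\le K<T$, $\cR_K(T)$ equals
\[
\sqrt{KT}+K^{1-\theta}T^{\theta}
\]
up to constants and powers of $\log(eT)$, and the policy of Case 1 attains this rate for all such $K$ at once.
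\end{theorem}

The two terms in Case 2 are the cost of watching for changes and the cost of learning again after each one. If $\theta\ge1/2$, the second dominates. Its lower bound uses change points at fixed, known positions, so in this range their positions carry essentially no value in the minimax sense. No smoothness, convexity or dimension condition is placed on $\mathcal F$.

One might expect $\sqrt{KT}+(K+1)\cR_0(N)$ to be the right order for every model, and the maximum over $m$ in \eqref{eq-envelope} to be an artefact of the proof. This is not so.

\begin{theorem}\label{thm-sharp}
Let $\rho:\mathbb N^*\to[1,\infty)$ be nondecreasing, with $\rho(1)=1$ and $\rho(m)/m$ nonincreasing. Let $K\ge1$ and $N=\lfloor T/(K+1)\rfloor\ge2048$. There is a model with two treatments, depending on $(\rho,K,T)$, such that
\[
\cR_0(m)\le C\log(eT)\,\rho(m)\ \text{ for all }m\le T,\qquad\text{and}\qquad \cR_K(T)\ge c\sqrt{KT}\,\max_{m\le N}\frac{\rho(m)}{\sqrt m}.
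\]
\end{theorem}

Up to logarithms, \eqref{eq-envelope} is therefore the best conclusion that can be drawn from a bound on the stationary regret. For example, $\rho(m)=\min\{m,\sqrt T\}$ gives a model whose stationary regret is $O(\sqrt T\log T)$, but in which one change point forces regret of order $T^{3/4}$.

Our last result concerns the requirement that treatments do not affect later covariates. It adapts an idea that \citet{marinov2021} use for bandits with an adaptive adversary.

\begin{proposition}\label{prop-feedback}
Let $K+1$ divide $T$, and measure regret by \eqref{eq-cate-regret}. There is a class of three CATE functions on $\mathcal X=\{0,1\}$, and a deterministic mechanism generating $X_t$ from past treatments, with the following property. Any policy whose regret is at most $(K+1)/12$ whenever there is no change has regret at least $T/12$ for some fixed sequence of CATE functions with at most $K$ change points.
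\end{proposition}

For $K\asymp T^{3/4}$, compare this with Corollary~\ref{cor-cate} below. Under Assumption~\ref{ass-model}, one policy has regret of order $\sqrt T$ without changes and $T^{7/8}$ with $K$ changes, up to logarithms. Under feedback, the first guarantee forces linear regret in the second case.

\section{Examples}\label{sec-examples}

Assumption~\ref{ass-model} holds throughout this section. None of the policies below knows $T$, $K$ or the amount of drift.

\medskip\noindent\textbf{Classes of treatment effects.} Let $\mathcal Z=\{0,1\}$ and let $\mathcal F$ be a class of functions from $\mathcal X$ to $[-1,1]$. Let $\|\cdot\|$ be a known seminorm such that $\E\{f(X_t)^2\}\le\|f\|^2$ for all $t$ and all bounded measurable $f$. The supremum norm always qualifies. A multiple of the $L_2$ norm qualifies if the covariate densities have a known upper bound.

\begin{corollary}\label{cor-cate}
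Let $R$ be a rate function and $\varepsilon_m=R(m)/m$. Suppose that, for each $m\in\mathbb N^*$, $\mathcal F$ contains an $\varepsilon_m$-net for $\|\cdot\|$ with at most $\exp(m\varepsilon_m^2)$ elements. There is a policy such that, whenever $\tau_1,\dots,\tau_T\in\mathcal F$,
\[
\Reg(T)\le C\log^{7/2}(eT)\min\Big\{(K+1)R\Big(\frac T{K+1}\Big),\ \min_{n\in[T]}(T\varepsilon_n+nV)\Big\},
\]
where $K=\sum_{t<T}\one\{\tau_{t+1}\ne\tau_t\}$ and $V=\sum_{t<T}\|\tau_{t+1}-\tau_t\|$.
\end{corollary}

Table~\ref{tab} lists three cases. The logarithms of their $\varepsilon$-covering numbers are at most of order $\varepsilon^{-d/\gamma}$, $\varepsilon^{-1}$ \citep[Theorems 2.7.1 and 2.7.5]{vaart1996} and $s\log(3d/\varepsilon)$. The last two rows address, for the decision problem, the two classes of effects proposed by \citet{padilla2022}.

\begin{table}[ht]
\centering
\caption{Bounds from Corollary~\ref{cor-cate}, up to constants and logarithms. For $K\ge1$, the regret is at most the third column. It is also at most $R(T)$ plus the fourth column. Baselines are arbitrary.}\label{tab}
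\medskip
\small
\begin{tabular}{llll}
\hline
Class $\mathcal F$ & Covariates & Abrupt changes & Drift\\
\hline
$\gamma$-H\"older ball, any $\gamma>0$ & arbitrary in $[0,1]^d$ & $K^{\frac{\gamma}{2\gamma+d}}T^{\frac{\gamma+d}{2\gamma+d}}$ & $V^{\frac{\gamma}{3\gamma+d}}T^{\frac{2\gamma+d}{3\gamma+d}}$\rule{0pt}{15pt}\\
Bounded variation ball & bounded densities on $[0,1]$ & $K^{1/3}T^{2/3}$ & $V^{1/4}T^{3/4}$\\
$x^\top\beta$, $\|\beta\|_0\le s$, $\|\beta\|_1\le1$ & arbitrary in $[-1,1]^d$ & $\sqrt{sKT}$ & $(sV)^{1/3}T^{2/3}$\\
\hline
\end{tabular}
\end{table}

In the first two rows, the usual construction with disjoint bumps of unknown signs gives $\cR_0(m)\gtrsim R(m)$ \citep[see][]{rigollet2010,hu2022}. By Theorem~\ref{thm-minimax}, their bounds for abrupt changes are minimax up to logarithms.

\medskip\noindent\textbf{Changes of the best rule.} A change in the effect need not change the right decision. With a suitable base policy, such changes are not counted, and no model for the effect is needed.

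\begin{corollary}\label{cor-rules}
Let $\Pi$ be finite with $|\Pi|\ge2$, and put $H=|\mathcal Z|\log|\Pi|$. There is a policy with the following property. Suppose that $[T]$ splits into $K+1$ intervals, and that each has a rule $\pi\in\Pi$ with $\sum_{t\in I}r_t(\pi)\le\sqrt{H|I|}$ on all its subintervals $I$. Then
\[
\Reg(T)\le C\log^{7/2}(eT)\sqrt{H(K+1)T}.
\]
In particular, this holds when $K$ is the number of times the best rule in $\Pi$ changes.
\end{corollary}

\citet{chen2019} and \citet{wei2021} obtain this rate with $K$ counting changes in the law of the data. Their algorithms are efficient given an optimisation oracle, whereas our base policy enumerates $\Pi$. For constant rules, the condition on subintervals is essentially that of \citet{suk2022}.

\medskip\noindent\textbf{Many treatments.} The next bound is free of $|\mathcal Z|$ and allows the available feature vectors to vary arbitrarily over time.

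\begin{corollary}\label{cor-linear}
Suppose that $\E\{Y_t(z)\mid X_t\}=\phi(X_t,z)^\top\beta_t$, where $\phi$ is known and both $\phi(x,z)$ and $\beta_t$ lie in the Euclidean unit ball of $\mathbb R^d$. There is a policy with $\Reg(T)\le Cd\log^{9/2}(eT)\sqrt{(K+1)T}$, where $K=\sum_{t<T}\one\{\beta_{t+1}\ne\beta_t\}$.
\end{corollary}

\section{Conclusion}

We have reduced treatment assignment with unknown change points to treatment assignment without them, for independent subjects with bounded outcomes. When the stationary regret bound grows at least like $\sqrt m$, the reduction costs a logarithmic factor, however the baselines and covariate laws move.

Several questions remain. We assume that each outcome is seen before the next subject is treated, so panels treated in large simultaneous batches need further work. The rate function must be known. Our bound is never below $\sqrt T$, even when no change occurs. Finally, we have not optimised the constants or the power of the logarithm, and we have not studied the method numerically.

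\appendix

\section{Proofs}

\subsection{Additional notation}\label{sec-notation}

If only $P_1,\dots,P_T$ are specified, extend the sequence arbitrarily. Consider a phase of level $L$ that starts after time $t_0$, with window $W$, and condition on everything that has happened up to time $t_0$. Since $t_0$ is a stopping time, the subjects in $W$ remain independent with laws $P_t$.

Let $M_B\in\{0,1\}$ be the mark of block $B$. Give \emph{every} block, marked or not, an independent seed and a copy of $\sA_{|B|}$. For a block of level $j$, run this copy on the subjects $t\in B$ with $G_t=j$, using their potential outcomes and ignoring alarms. For $t\in B$, let $\pi_t^j$ be the rule that the copy would use next, given its observations before time $t$. Put
\[
Y_t^j=Y_t(\pi_t^j(X_t)),\qquad a_j(t)=\one\{G_t=j\}\,r_t(\pi_t^j),\qquad b_j(t)=M_B\,a_j(t).
\]
For $U\subset W$, write $a_j(U)=\sum_{t\in U}a_j(t)$, and likewise $b_j(U)$. The function $a_j$ depends only on the labels, the seeds of level $j$ and the subjects with label $j$. In particular, it does not depend on any mark.

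For a block $B$ of level $i<j$, define $D_j(B)$ with $Y_t^{G_t}$ in place of $Y_t$. Say that $(B,j)$ \emph{scores} if $B$ and the block of level $j$ containing it are marked, and $D_j(B)>2u_i$. Let $\Sigma_t$ be the sum of $\lambda_ju_i/q_i$ over the scoring pairs with $\max B\le t$. Let $\sigma$ be the first $t\in W$ with $\Sigma_t\ge\Theta$, or $\max W$ if there is none. Up to time $\sigma$, the marked copies and the score coincide with those of Algorithm~\ref{alg-main}, so the phase ends at $\sigma$.

There are fewer than $2^J$ blocks. Since $R(m)/\sqrt m$ is nondecreasing, \eqref{eq-tuning} gives
\begin{equation}\label{eq-basic}
\sum_{j=0}^L\lambda_j\le2J,\qquad \frac{u_i}{q_i}\le u_L,\qquad 2^{L-j}q_jR(2^j)\le R(2^L).
\end{equation}
Define the event
\[
\mathcal E=\big\{|D_j(B)-a_j(B)+a_i(B)|\le u_i\text{ for all }i<j\le L\text{ and all blocks $B$ of level }i\big\}.
\]
Finally, for a block $B$ of level $i$, let $\mathcal G_B$ be the $\sigma$-field generated by all labels, marks, seeds and subjects of the phase, \emph{except} for $M_B$, the seed of $B$, and the subjects $t\in B$ with $G_t=i$.

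\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let the phases that start by time $T$ have levels $L_1=0,L_2,\dots,L_P$. A phase of level $L\ge1$ is preceded at some point by a phase of level $L-1$ that used its whole window. Hence all these levels are at most $\bar L=1+\log_2T$. Let $N_k$ be the number of phases that treat at least one subject of $S_k$.

\medskip\noindent\textbf{Step 1: The number of phases.} Let $N'_k\ge N_k-1$ be the number of phases whose first subject lies in $S_k$. Let $A_k$ be the number of these that raise an alarm at a time in $S_k$. Applying Proposition~\ref{prop-alarm} at the start of each such phase gives $\E(A_k)\le\E(N_k')/4$.

All but the last of these phases end in $S_k$. At most $A_k$ of them lower the level by one, and the others raise it by one. Hence $N_k'-1-2A_k\le\bar L$. Since $N'_k\le T$, we may take expectations and rearrange to get $\E(N_k')\le2(\bar L+1)$. Thus
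\begin{equation}\label{eq-phases}
\E(N_k)\le C\log(eT).
\end{equation}
Each phase raises at most one alarm, so the claim about alarms follows.

\medskip\noindent\textbf{Step 2: The sizes of the windows.} Call phase $p$ complete if $p<P$ and it ends without an alarm. For $L\ge1$, the number of steps from level $L-1$ to level $L$ equals the number of steps from $L$ to $L-1$, plus $\one\{L_P\ge L\}$. So there are at most as many incomplete phases of level $L$ as complete phases of level $L-1$. At level zero, only the last phase can be incomplete. Using $R(2x)\le2R(x)$,
\[
\sum_{p=1}^PR(2^{L_p})\le R(1)+3\sum_{p\text{ complete}}R(2^{L_p}).
\]
A complete phase treats its whole window, which lies in $[T]$. By \eqref{eq-rate}, its term is at most the sum of $R(T_k)$ over the intervals $S_k$ that it meets. Therefore
\begin{equation}\label{eq-windows}
\sum_{p=1}^PR(2^{L_p})\le4\sum_{k=0}^KN_kR(T_k).
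\end{equation}

\medskip\noindent\textbf{Step 3: The regret.} Sum the bound of Proposition~\ref{prop-phase} over the phases, and use \eqref{eq-windows} and \eqref{eq-phases}. This gives
\[
\Reg(T)\le C(\bar L+1)^{5/2}\,\E\Big\{\sum_{p=1}^PR(2^{L_p})+\sum_{k=0}^KN_kR(T_k)\Big\}\le C\log^{7/2}(eT)\sum_{k=0}^KR(T_k).
\]
The second inequality of the theorem follows from \eqref{eq-rate} with $y=T/(K+1)$.
\end{proof}

\begin{proposition}\label{prop-alarm}
Suppose that the first subject of a phase lies in a calm interval $S$. Conditionally on the past, the phase raises an alarm at a time in $S$ with probability at most $1/4$.
\end{proposition}

\begin{proof}
Every block that meets $S$ starts in $S$. There are $2^{L-j}$ blocks of level $j$, so Lemma~\ref{lem-calm} and \eqref{eq-basic} give
\[
\E\{b_j(W\cap S)\}\le2^{L-j}q_jR(2^j)\le R(2^L).
\]
On $\mathcal E$, a scoring pair $(B,j)$ with $B$ of level $i$ satisfies
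\[
b_j(B)=a_j(B)\ge D_j(B)+a_i(B)-u_i>u_i,
\]
because $a_i(B)\ge0$. Hence, on $\mathcal E$, the score at any time in $W\cap S$ is at most
\[
\Sigma^*=\sum_{j=0}^L\lambda_j\sum_{i<j}\ \sum_{B\subset S\text{ of level }i}\frac{M_B}{q_i}\,b_j(B).
\]
In each term, $M_B$ has mean $q_i$ and is independent of $b_j(B)$. Blocks of one level are disjoint, so
\[
\E(\Sigma^*)\le J\sum_{j=0}^L\lambda_j\,\E\{b_j(W\cap S)\}\le2J^2R(2^L)=\Theta/8 .
\]
By Markov's inequality and Lemma~\ref{lem-noise}, the probability in question is at most $1/8+e^{-5}\le1/4$.
\end{proof}

\begin{proposition}\label{prop-phase}
Let $t_0<T$ and $I=\{t_0+1,\dots,\min(\sigma,T)\}$. Under Assumption~\ref{ass-change}, conditionally on the past,
\[
\E\Big\{\sum_{t\in I}r_t(\pi_t)\Big\}\le CJ^{5/2}\Big\{R(2^L)+\sum_{k=0}^KR(T_k)\,\Prob(S_k\cap I\ne\emptyset)\Big\}.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction to the copies.} For $t\in I$, we have $r_t(\pi_t)\le\sum_{j<L}b_j(t)+r_t(\pi_t^L)$. The label $G_t$ is independent of the pair $(\one\{t\in I\},\pi_t^L)$, so
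\[
\E[\one\{t\in I\}r_t(\pi^L_t)]=J\,\E[\one\{t\in I\}b_L(t)].
\]
It follows that
\begin{equation}\label{eq-copies}
\E\Big\{\sum_{t\in I}r_t(\pi_t)\Big\}\le\sum_{j=0}^L\lambda_j\,\E\{b_j(I)\}.
\end{equation}

\medskip\noindent\textbf{Step 2: Decomposition.} Fix $j$. Call a block \emph{inner} if it is contained in one of $S_0,\dots,S_K$. Call a block $B$ of level $i(B)<j$ \emph{heavy} if $b_j(B)>4u_{i(B)}$. Blocks of level zero are never heavy, because $b_j(t)\le1\le u_0$. Let $\mathcal H_j$ be the set of heavy inner blocks with $\min B\le\sigma$.

Partition each nonempty interval $S_k\cap I$ into its maximal blocks of level at most $j$. This partition consists of inner blocks of level $j$, and of at most two blocks of each level $i<j$, which we call roots. Halve each heavy root, and keep halving heavy pieces until none is left. Each resulting piece $B$ has $b_j(B)\le4u_{i(B)}$, and is either a root or a half of a block in $\mathcal H_j$. Since $u_i$ increases with $i$,
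\begin{equation}\label{eq-decomposition}
b_j(I)\le\sum_{B\text{ inner, of level }j}b_j(B)+8\sum_{k:\,S_k\cap I\ne\emptyset}\ \sum_{i<j:\,2^i\le T_k}u_i+8\sum_{B\in\mathcal H_j}u_{i(B)} .
\end{equation}
By Lemma~\ref{lem-calm} and \eqref{eq-basic}, the first sum has expectation at most $R(2^L)$. Since $R(2^i)\le R(T_k)\sqrt{2^i/T_k}$ when $2^i\le T_k$, the sum over $i$ in the second term is at most $C\sqrt JR(T_k)$.

\medskip\noindent\textbf{Step 3: Heavy blocks are sampled.} Fix an inner block $B$ of level $i<j$. We claim that $\{B\in\mathcal H_j\}\in\mathcal G_B$. First, $b_j(B)$ is determined by the labels, the marks and seeds of level $j$, and the subjects with label $j$. Second, $\{\min B\le\sigma\}=\{\Sigma_{\min B-1}<\Theta\}$. This event is determined by the labels and subjects before $B$, and by the marks and seeds of blocks that start strictly before $B$. The claim follows.

Let $\mathcal S_B=\{M_B=1,\ a_i(B)\le u_i\}$. Since $u_i\ge8R(2^i)$, Lemma~\ref{lem-calm} and Markov's inequality give $\Prob(\mathcal S_B\mid\mathcal G_B)\ge q_i/2$. Consequently,
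\begin{equation}\label{eq-sampled}
\E\Big\{\sum_{j=0}^L\lambda_j\sum_{B\in\mathcal H_j}u_{i(B)}\Big\}\le2\,\E(\Xi),\qquad \Xi=\sum_{j=0}^L\sum_{B\in\mathcal H_j}\one\{\mathcal S_B\}\,\frac{\lambda_ju_{i(B)}}{q_{i(B)}} .
\end{equation}

\medskip\noindent\textbf{Step 4: Sampled heavy blocks score.} Suppose that $\mathcal E$ and $\mathcal S_B$ hold, where $B\in\mathcal H_j$ has level $i$. The block of level $j$ containing $B$ is marked, because $b_j(B)>0$. Moreover $D_j(B)>4u_i-u_i-u_i=2u_i$. Thus $(B,j)$ scores.

On $\mathcal E$, the terms of $\Xi$ with $\max B<\sigma$ therefore add up to at most $\Sigma_{\sigma-1}<\Theta$. In every other term, $B$ contains $\sigma$. There are $J$ such blocks, so by \eqref{eq-basic} these terms add up to at most $2J^2u_L$. Outside $\mathcal E$, we use the crude bound $\Xi\le2J\,2^Ju_L$. By Lemma~\ref{lem-noise},
\[
\E(\Xi)\le\Theta+2J^2u_L+2J\,2^Je^{-5J}u_L\le CJ^{5/2}R(2^L).
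\]
Combining this with \eqref{eq-copies}, \eqref{eq-decomposition}, \eqref{eq-sampled} and $\sum_j\lambda_j\le2J$ completes the proof.
\end{proof}

\subsection{Proofs of the optimality results}

\begin{proof}[Proof of Theorem~\ref{thm-minimax}]
\textbf{Step 1: Case 1.} The lower bound is Lemma~\ref{lem-concatenate}. For the upper bound, put
\[
R(x)=\sqrt x+\sup_{m\in\mathbb N^*}\cR_0(m)\min\{x/m,\sqrt{x/m}\},
\]
which is finite because $\cR_0(m)\le m$. Both monotonicity properties in Assumption~\ref{ass-base} hold for $\sqrt x$ and for each minimum, and they are preserved by sums and suprema. So $R$ is a rate function.

Since $R(m)\ge\cR_0(m)+1$, we can choose $\sA_m$ with regret at most $R(m)$ on any $m$ laws from one regime. The same bound holds on fewer subjects, since the sequence can be extended and regret is nonnegative. Every interval on which the laws stay in one regime is therefore calm.

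Restarting a policy after every $N$ subjects shows that $\cR_0(m)\le\lceil m/N\rceil\cR_0(N)\le2m\cR_0(N)/N$ for $m>N$. Hence
\[
R(N)\le3\sqrt N\max\Big\{1,\max_{m\le N}\cR_0(m)/\sqrt m\Big\}.
\]
As $N\le T/(K+1)\le2N$, Theorem~\ref{thm-main} gives \eqref{eq-envelope}.

\medskip\noindent\textbf{Step 2: Case 2.} We may assume that $K\ge1$. Put $K'=\lceil K/2\rceil$ and $N'=\lfloor T/K'\rfloor$. Take two laws with the same covariate law and with $Y(1)=1/2$. Under $P$ let $Y(0)=1/2-\kappa$, and under $P'$ let $Y(0)=1/2+\kappa$.

The probability that a policy assigns no control among $w$ subjects is the same under both laws, and under $P'$ this event costs $\kappa w$. Lemma~\ref{lem-window}, with $n=0$, $w=\lceil\sqrt{N'}\rceil$ and $g=\kappa w/2$, gives $\cR_1(N')\ge\kappa\sqrt{N'}/8$. By Lemma~\ref{lem-concatenate} and $N'\ge T/(2K')$,
\[
\cR_K(T)\ge\kappa K'\sqrt{N'}/8\ge\kappa\sqrt{KT}/16 .
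\]

If $\cR_0(m)$ is of order $m^\theta$ up to logarithms, then so is $N^\theta$ for $\cR_0(N)$, and the lower bound of Case 1 is of order $K^{1-\theta}T^\theta$ up to logarithms. In the same sense, the right-hand side of \eqref{eq-envelope} is at most of order $\sqrt{KT}\max\{1,(T/K)^{\theta-1/2}\}$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-sharp}]
\textbf{Step 1: The model.} Let $m_*\le N$ maximise $\rho(m)/\sqrt m$. Put
\[
\delta=\rho(m_*)/m_*\le1,\qquad n=\lfloor m_*/2048\rfloor,\qquad d=\lceil n\log_2(T+1)\rceil+4 .
\]
Let $\mathcal X=\{0,1\}^d$, and let $\langle\beta,x\rangle\in\{0,1\}$ be the inner product modulo two. Let $\mathcal F$ consist of the constant $\delta/6$ and the functions $\delta(2/3-\langle\beta,\cdot\rangle)$, $\beta\in\{0,1\}^d$. The regime of $f\in\mathcal F$ consists of all laws with uniform covariates, outcomes in $[0,\delta]$ and CATE $f$.

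\medskip\noindent\textbf{Step 2: The stationary regret.} Distinct members of $\mathcal F$ differ by at least $\delta/2$ on at least half of $\mathcal X$. Treat the first $k$ subjects by fair coin tosses. Fit $2(2Z_t-1)Y_t$ by least squares over $\mathcal F$, and follow the sign of the fit afterwards.

For a wrong $f$, the excess squared losses of these $k$ subjects are independent, bounded in absolute value by $9\delta^2$, and have means at least $\delta^2/8$. By Hoeffding's inequality and a union bound, the fit is wrong with probability at most $2^de^{-ck}$. This is at most $1/T$ for some $k\le Cm_*\log(eT)$. Each subject costs at most $\delta$, so for $m\le T$,
\[
\cR_0(m)\le\delta\min\{m,k+1\}\le C\log(eT)\,\delta\min\{m,m_*\}\le C\log(eT)\rho(m).
\]
The last step uses the two monotonicity properties of $\rho$.

\medskip\noindent\textbf{Step 3: A change that cannot be seen cheaply.} Let $K'=\lceil K/2\rceil$, $N'=\lfloor T/K'\rfloor\ge N$ and $w=\lceil\sqrt{N'(n+1)}\rceil$. Since $n+1\le N/1024$, we have $32(n+1)\le w\le N'$. In the following laws, $Y(1)=2\delta/3$. Under $P$, let $Y(0)/\delta$ be a fair coin independent of $X$. Under $P'$, let $Y(0)=\delta\langle\beta,X\rangle$, where $\beta$ is drawn once, uniformly at random.

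Consider $w$ subjects. There are at most $(T+1)^n$ nonempty sets of at most $n$ of them. The covariates in each such set sum to zero modulo two with probability $2^{-d}$. So, with probability at least $15/16$, any $n$ of the covariates are linearly independent modulo two.

Given such covariates and the seed, the first $n$ control outcomes are independent and uniform on $\{0,\delta\}$, both under $P$ and under the mixture of the laws $P'$. Together with the covariates and the seed, they determine whether more than $n$ controls are assigned. Suppose that a policy assigns at most $n$ controls with probability at least $1/2$ under $P$. It then does so with probability at least $7/16$ under the mixture.

We have $\Prob(\beta=0)\le1/16$. Given $\beta\ne0$, the number of subjects with $\langle\beta,X_t\rangle=1$ is binomial, and is below $w/4$ with probability at most $e^{-w/8}\le1/16$. Hence, with probability at least $5/16$, at least $w/4-n\ge w/5$ subjects are treated at a loss of $\delta/3$ each.

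Lemma~\ref{lem-window}, with $\kappa=\delta/6$ and $g=\delta w/48$, gives $\cR_1(N')\ge\delta\sqrt{N'(n+1)}/48$. By Lemma~\ref{lem-concatenate} and $n+1\ge m_*/2048$,
\[
\cR_K(T)\ge c\,\delta\sqrt{KTm_*}=c\sqrt{KT}\,\rho(m_*)/\sqrt{m_*}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-feedback}]
Cut $[T]$ into $K+1$ intervals of length $w=T/(K+1)$. Let $X_t=1$ if no earlier subject in the same interval received the control, and $X_t=0$ otherwise. When $X_t=0$, both potential outcomes equal $1/2$. When $X_t=1$, let $Y_t(1)=2/3$ and let $Y_t(0)$ be a fresh Bernoulli variable with mean $\vartheta_t\in\{0,1/2,1\}$. These three values define the three CATE functions.

In the first scenario, $\vartheta_t=1/2$ throughout. In the second, $\vartheta_t$ is constant on each interval, with values drawn independently and uniformly from $\{0,1\}$. At most one Bernoulli outcome is observed per interval, so the observations have the same law in both scenarios.

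Let $p_k$ be the probability that no control is assigned in interval $k$. The regret in the first scenario is $\sum_k(1-p_k)/6$, so the hypothesis gives $\sum_kp_k\ge(K+1)/2$. The event that no control is assigned in interval $k$ is determined by the seed and the earlier intervals. In the second scenario it is therefore independent of the value of $\vartheta_t$ on interval $k$. The average regret in that scenario is thus at least
\[
\sum_kp_k\cdot\frac12\cdot\frac w3\ge\frac T{12},
\]
and some fixed sequence $(\vartheta_t)$ has regret at least this average.
\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Corollary~\ref{cor-cate}]
Run Algorithm~\ref{alg-main} with the policies of Lemma~\ref{lem-base} and the rate function $7R$. Intervals on which $\tau_t$ is constant are calm, so Theorem~\ref{thm-main} gives the first bound.

For the second, fix $n\in[T]$. Cut $[T]$ from the left into maximal intervals of length at most $n$, within which the increments $\|\tau_{t+1}-\tau_t\|$ sum to at most $\varepsilon_n$. Each such interval $S$ is calm, because $\varepsilon_n\le\varepsilon_{|S|}$. Each interval except the last either has length $n$, or has increments that exceed $\varepsilon_n$ in total once the next one is added. So there are at most $1+T/n+V/\varepsilon_n$ intervals, and the sum of $R(|S|)$ over them is at most $2T\varepsilon_n+nV$. Apply Theorem~\ref{thm-main}.
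\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-rules}]
Let $\sA_m$ be the Exp4 algorithm of \citet{auer2002}, tuned for $m$ subjects and implemented by drawing a rule from its weights on $\Pi$. Fix any covariates and potential outcomes in $[0,1]$ for at most $m$ subjects. The expected total outcome of Exp4 then falls short of that of any $\pi\in\Pi$ by at most $\sqrt{2Hm}$ \citep[Theorem 18.1]{lattimore2020}.

Averaging over the data, the regret on a set $U$ with $\max U-\min U<m$ is at most $\sqrt{2Hm}+\sum_{t\in U}r_t(\pi)$. If $U$ lies in one of the given intervals, this is at most $3\sqrt{Hm}$ for a suitable $\pi$. Apply Theorem~\ref{thm-main} with $R(m)=3\sqrt{Hm}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-linear}]
Let $\sA_m$ be the OFUL algorithm, with regularisation parameter one and error probability $1/(2m)$. If $\beta_t$ is constant, then for any covariates its regret on at most $m$ subjects is at most $Cd\sqrt m\log(e^2m)$, with probability at least $1-1/(2m)$ \citep[Theorem 3]{abbasi2011}. The same bound holds in expectation with a larger $C$, and it is a rate function. Apply Theorem~\ref{thm-main}.
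\end{proof}

\section{Technical details}

The first two lemmas use the notation of Section~\ref{sec-notation}.

\begin{lemma}\label{lem-calm}
Let $B$ be a block of level $i$ that starts in a calm interval $S$. Conditionally on $\mathcal G_B$, the mark $M_B$ has mean $q_i$ and is independent of $a_i(B\cap S)$, and
\[
\E\{a_i(B\cap S)\mid\mathcal G_B\}\le R(2^i).
\]
\end{lemma}

\begin{proof}
Labels, marks, seeds and subjects are mutually independent. Given $\mathcal G_B$, the set $U=\{t\in B\cap S:G_t=i\}$ is fixed. The mark $M_B$, the seed of $B$ and the subjects in $U$ remain independent, with their original laws. Since $B$ starts in $S$, the subjects in $U$ are the first ones that the copy of $B$ receives. So $a_i(B\cap S)$ is the regret of a fresh run of $\sA_{2^i}$ on $U$. It does not involve $M_B$, and its mean is at most $R(2^i)$ because $S$ is calm.
\end{proof}

\begin{lemma}\label{lem-noise}
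We have $\Prob(\mathcal E^c)\le e^{-5J}$.
\end{lemma}

\begin{proof}
For a block $B$ of level $i<j$, we have $D_j(B)-a_j(B)+a_i(B)=\sum_{t\in B}\zeta_t$, where
\[
\zeta_t=\one\{G_t=i\}\{Y_t^i+r_t(\pi_t^i)\}-\one\{G_t=j\}\{Y_t^j+r_t(\pi_t^j)\}.
\]
Condition on the seeds, and on the labels and subjects before $t$. Each of the two terms then has mean $J^{-1}\sup_{\pi\in\Pi}v_t(\pi)$. The optimal value cancels, however it varies with $t$, so the $\zeta_t$ are martingale differences with $|\zeta_t|\le2$.

Since $u_i\ge8\sqrt{J|B|}$, the Azuma--Hoeffding inequality gives $\Prob(|\sum_{t\in B}\zeta_t|>u_i)\le2e^{-8J}$. There are at most $J2^J$ pairs $(B,j)$, and $2J2^J\le e^{3J}$.
\end{proof}

\begin{lemma}\label{lem-concatenate}
For any model and $0\le K<T$, we have $\cR_K(T)\ge(K+1)\cR_0(\lfloor T/(K+1)\rfloor)$. If $K\ge1$ and $K'=\lceil K/2\rceil$, then also $\cR_K(T)\ge K'\cR_1(\lfloor T/K'\rfloor)$.
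\end{lemma}

\begin{proof}
The quantity $\cR_K(T)$ is nondecreasing in $K$ and in $T$, and $2K'-1\le K$. By induction, it therefore suffices to show that
\[
\cR_{k+k'+1}(m+m')\ge\cR_k(m)+\cR_{k'}(m').
\]
Fix a policy and $\eta>0$. Choose the first $m$ laws, with at most $k$ change points, so that the regret on these subjects is at least $\cR_k(m)-\eta$. With those laws fixed, the first $m$ subjects can be regarded as part of the seed of a policy for the remaining $m'$ subjects. So the last $m'$ laws can be chosen, with at most $k'$ change points, to add regret at least $\cR_{k'}(m')-\eta$. Let $\eta\to0$.
\end{proof}

The next argument, which places a change in a poorly explored interval, follows \citet{garivier2011}.

\begin{lemma}\label{lem-window}
Let $\mathcal Z=\{0,1\}$, and let $n\ge0$ and $1\le w\le N$ be integers. Let $P$ be a law with constant CATE $\kappa>0$, and let $P'$ be a possibly random law, each belonging to a regime of the model. Suppose that every policy which, on $w$ subjects from $P$, assigns at most $n$ controls with probability at least $1/2$, has average regret at least $g$ on $w$ subjects from $P'$. Then
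\[
\cR_1(N)\ge\min\{g,\ \kappa(n+1)N/(4w)\}.
\]
\end{lemma}

\begin{proof}
The set $[N]$ contains at least $N/(2w)$ disjoint intervals of length $w$. Run a policy with $P_t=P$ for all $t$. If in each interval it assigns more than $n$ controls with probability above $1/2$, its regret is at least $\kappa(n+1)N/(4w)$. Otherwise, pick an interval in which this fails, and replace $P$ by $P'$ from the start of that interval onwards. Regarding the earlier subjects as part of the seed, the hypothesis gives average regret at least $g$ on that interval.
\end{proof}

Our last lemma combines the inverse gap weighting of \citet{abe1999} and \citet{foster2020} with an outcome transformation that removes the baseline.

\begin{lemma}\label{lem-base}
In the setting of Corollary~\ref{cor-cate}, there are policies $\sA_m$ with the following property. An interval $S$ is calm for the rate function $7R$ whenever $\max_{t\in S}\|\tau_t-f\|\le\varepsilon_{|S|}$ for some $f\in\mathcal F$.
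\end{lemma}

\begin{proof}
\textbf{Step 1: The policy.} Write $\varepsilon=\varepsilon_m$, and start with uniform weights on the $\varepsilon$-net $\mathcal N$. Let $\widehat\tau_t$ be the current weighted average of $\mathcal N$. Put $p_t=\min\{1,\varepsilon/|\widehat\tau_t(X_t)|\}$, with $p_t=1$ if $\widehat\tau_t(X_t)=0$.

With probability $1-p_t$, set $Z_t=\one\{\widehat\tau_t(X_t)>0\}$. With probability $p_t$, experiment: draw $Z_t$ by a fair coin toss, put $\widetilde Y_t=(2Z_t-1)(2Y_t-1)\in[-1,1]$, and multiply the weight of each $h\in\mathcal N$ by $\exp[-\{h(X_t)-\widetilde Y_t\}^2/8]$. In an experiment, $\widetilde Y_t$ has conditional mean $\tau_t(X_t)$, whatever the baseline.

\medskip\noindent\textbf{Step 2: The estimation error.} Run the policy on a nonempty $U\subset S$ with $k=|U|\le m$. For $|y|\le1$, the map $v\mapsto\exp\{-(v-y)^2/8\}$ is concave on $[-1,1]$. By Jensen's inequality, each experiment multiplies the total weight by at most $\exp[-\{\widehat\tau_t(X_t)-\widetilde Y_t\}^2/8]$. Comparing the total weight with the weight of any $h\in\mathcal N$ gives
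\[
\sum_{\text{experiments }t}\big[\{\widehat\tau_t(X_t)-\widetilde Y_t\}^2-\{h(X_t)-\widetilde Y_t\}^2\big]\le8\log|\mathcal N|\le8m\varepsilon^2 .
\]
Choose $h$ with $\|h-f\|\le\varepsilon$, put $e_t=|\widehat\tau_t(X_t)-\tau_t(X_t)|$, and take expectations. This yields
\[
\sum_{t\in U}\E(p_te_t^2)\le8m\varepsilon^2+k(\varepsilon+\varepsilon_{|S|})^2\le12m\varepsilon^2 .
\]
The last step uses $k\varepsilon_{|S|}^2\le k\varepsilon_k^2\le m\varepsilon_m^2$, which holds because $R$ is a rate function.

\medskip\noindent\textbf{Step 3: The regret.} Condition on the past and on $X_t$, and suppress the argument $X_t$. The expected cost of experimenting is
\[
\frac{p_t|\tau_t|}2\le\frac{\varepsilon+p_te_t}2\le\frac{3\varepsilon}4+\frac{p_te_t^2}{4\varepsilon}.
\]
Not experimenting has a cost only if $p_t<1$ and $\widehat\tau_t\tau_t<0$. In that case $e_t^2\ge4|\widehat\tau_t||\tau_t|$ and $p_t=\varepsilon/|\widehat\tau_t|$, so $|\tau_t|\le p_te_t^2/(4\varepsilon)$. The expected regret on $U$ is therefore at most
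\[
\frac{3m\varepsilon}4+\frac{12m\varepsilon^2}{2\varepsilon}\le7m\varepsilon=7R(m).\qedhere
\]
\end{proof}

\end{document}
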